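# DEFLATION IN SPARSE FACTOR MODELS WITH UNEQUAL SPARSE INDICES

Claude

*Autonomous unpublished manuscript*

*Abstract:* In a sparse factor model each loading vector has its own $L_1$ budget, or sparse index. The estimator is defined by a joint maximization but computed one column at a time by projection deflation. This paper determines how much of the joint optimum deflation retains. With a common sparse index it retains at least one eighth, for every matrix and any number of factors. With $L$ distinct indices taken in monotone order, the worst-case share captured by the estimated loading space is of exact order $L^{-1/2}$, and the share removed from the matrix is of exact order $L^{-1}$. These losses occur even when every rank-one problem is solved globally. They arise because $L_1$ constraints of different radii can make deflation reproduce a product of noncommuting projections. A small change in the projection step reduces the loss to at most the order $(\log L)^2$.

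*Key words and phrases:* Approximation ratio, Deflation, High dimensional time series, Products of projections, Sparse factor model, Sparse index.

## 1. Introduction

Factor models summarize a large panel of time series by a few latent processes, and they are easier to interpret when each factor acts on only part of the panel. Factors usually differ in reach: one may move a whole market and another a single industry. Wu, Dou and Zhang (preprint; hereafter WDZ) describe this by giving the $i$-th unit loading vector its own bound $\|\theta_i\|_1\le p^{\delta_i}$, where $\delta_i$ is called the sparse index.

Their theory concerns a joint maximization over all orthonormal loadings. Their algorithm extracts one sparse vector, projects it out, and repeats. Remark 1(iii) of WDZ identifies the two solutions, but they can differ even at the population level; see Example 1. This raises the question of how much of the joint optimum the algorithm keeps, and whether it matters that the indices are unequal. One might expect it not to matter. For monotone submodular objectives, a greedy method retains half of the optimum even if each step has its own feasible set (Fisher et al. (1978)).

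This paper answers the question up to absolute constants. Deflation loses only a constant factor when the indices are equal. With $L$ distinct indices its loading space can lose a factor of order $\sqrt L$, and no more. The main step is a simulation theorem, which builds a matrix on which each $L_1$ radius exposes one prescribed direction of an auxiliary space and hides the others. Deflation can then be made to rotate a small part of the signal, so that each strong component is masked at the stage that could have extracted it.

Projection deflation and its variants are described by Mackey (2008). Asteris et al. (2015) give an example of its suboptimality under disjoint supports, and Cory-Wright and Pauphilet (2022) develop joint methods because it guarantees neither orthogonality nor optimality. Jambulapati et al. (2024) analyze deflation without sparsity. Kumar et al. (2026) show that one step can make a sparse leading eigenvector dense. The closest positive result is due to Altschuler et al. (2016), whose bound yields a constant share for a greedy method that refits the whole span and uses one fixed dictionary. We know of no earlier guarantee, or matching example, that quantifies the effect of unequal budgets.

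Several ideas are borrowed. Deflation is a matrix form of matching pursuit, and the identity in Lemma 1 comes from the convergence proof of Jones (1987); see Temlyakov (2025) for matching pursuit with noise. Turning a vector by many nearly lossless projections is the quantum Zeno effect (Misra and Sudarshan (1977)), also used by Kopecká and Müller (2014). The proof of Theorem 3 uses the dyadic device of Rademacher and Menshov.

Section 2 describes the model and the algorithms. The results are stated in Section 3. Section 4 gives the examples, which also prove Theorem 2, and Section 5 concludes. The remaining proofs are in the supplementary materials at the end.

We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the $L_1$ and Euclidean norms of a vector, and $\|\cdot\|_F$ and $\|\cdot\|_{op}$ for the Frobenius and operator norms of a matrix. The letter $C$ denotes an absolute constant, and $a\asymp b$ means that $a/b$ lies between two positive absolute constants.

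## 2. Models and the Estimation

### 2.1 Sparse Factor Model

The model is $\mathbf y_t=\Theta\mathbf x_t+\epsilon_t$, where $\Theta$ is $p\times r$ with orthonormal columns and $\epsilon_t$ is white noise. Put
$$s_i=p^{\delta_i},\quad 0\le\delta_i\le 1/2,\qquad \mathcal S(s)=\{\theta:\|\theta\|_2=1,\ \|\theta\|_1\le s\}.$$
The $i$-th column of $\Theta$ belongs to $\mathcal S(s_i)$. Estimation is based on $\sum_{k=1}^{k_0}\Sigma_y(k)\Sigma_y(k)^T$, where $\Sigma_y(k)$ is the lag-$k$ autocovariance matrix, or on its sample version. Our results are deterministic, so $M$ denotes any nonnegative definite matrix. The joint estimator attains
$$\mathrm{OPT}=\max\Big\{\sum_{i=1}^r u_i^TMu_i:\ u_i\in\mathcal S(s_i),\ u_1,\dots,u_r\text{ orthonormal}\Big\}.\tag{2.1}$$

### 2.2 The Estimation

**Algorithm 1** (Projection deflation). Set $M_1=M$. For $i=1,\dots,r$:

1. Choose $\widehat\theta_i\in\mathcal S(s_i)$ to maximize $\theta^TM_i\theta$.
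2. Set $M_{i+1}=(I-\widehat\theta_i\widehat\theta_i^T)M_i(I-\widehat\theta_i\widehat\theta_i^T)$.

Let $P_i$ be the orthogonal projection onto the span of $\widehat\theta_1,\dots,\widehat\theta_i$, with $P_0=0$.

**Algorithm 2** (Orthogonalized projection deflation; Mackey (2008)). Proceed as in Algorithm 1, but set $M_{i+1}=(I-P_i)M(I-P_i)$.

**Condition 1.** *The sequence $\delta_1,\dots,\delta_r$ is monotone, in either direction, and takes at most $L$ values.*

**Condition 2.** *For some $0<\gamma\le1$ and all $i$, $\widehat\theta_i^TM_i\widehat\theta_i\ge\gamma\max_{\theta\in\mathcal S(s_i)}\theta^TM_i\theta$.*

A run with $\gamma=1$ is called *exact*. The output need not be orthogonal, and we measure it in two ways:
$$V=\operatorname{tr}(P_rM),\qquad T=\sum_{i=1}^r\widehat\theta_i^TM_i\widehat\theta_i.$$

**Remark 1.** *(i) $V$ is the objective of (2.1) evaluated at the estimated loading space. For Algorithm 1, $T=\operatorname{tr}M-\operatorname{tr}M_{r+1}$ is the trace removed. Since $(I-P_r)M_{r+1}(I-P_r)=(I-P_r)M(I-P_r)$, we have $T\le V$.*

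*(ii) WDZ carry out step 1 by a thresholded power iteration. That step is a nonconvex problem, and Condition 2 separates the accuracy of its solver from the effect of deflation.*

## 3. Asymptotic theory

Write $J=\min\{L,\log_2(r+1)\}$.

**Theorem 1.** *Let Conditions 1 and 2 hold for Algorithm 1. If $L=1$, then $V\ge T\ge\gamma\,\mathrm{OPT}/8$. In general,*
$$T\ge\frac{\gamma\,\mathrm{OPT}}{24J},\qquad V\ge\frac{\gamma\,\mathrm{OPT}}{47\sqrt J}.$$

Neither power of $L$ can be improved.

**Theorem 2.** *For every $L$, and for either direction of monotonicity, there are instances satisfying Condition 1 with $\operatorname{tr}M=1$ of each of the following kinds.*

*(i) $\mathrm{OPT}\ge1-C/L$, and every exact run of Algorithm 1 has $T\le C/L$.*

*(ii) $\mathrm{OPT}\ge1-C/\sqrt L$, and every exact run of Algorithm 1 has $V\le C/\sqrt L$.*

**Corollary 1.** *Over all instances satisfying Condition 1 with $\mathrm{OPT}>0$, and all exact runs of Algorithm 1,*
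$$\inf T/\mathrm{OPT}\asymp L^{-1},\qquad \inf V/\mathrm{OPT}\asymp L^{-1/2}.$$

Algorithm 2 uses the same budgets and the same number of rank-one steps, and avoids the polynomial loss.

**Theorem 3.** *Let Conditions 1 and 2 hold for Algorithm 2. Then $V\ge\gamma\,\mathrm{OPT}/(3+\log_2J)^2$.*

Theorem 2 rests on the following simulation result. Let $L\ge2$, $a_1,\dots,a_L\in\{\pm q^{-1/2}\}^q$ and $x\in\mathbb R^q$. Label each stage $g=1,\dots,L$ as *active* or *idle*, and suppose that the vectors $a_g$ of the idle stages are mutually orthogonal. Define
$$x_0=x,\qquad c_g=a_g^Tx_{g-1},\qquad x_g=\begin{cases}x_{g-1}-c_ga_g,&g\text{ active},\\ x_{g-1},&g\text{ idle}.\end{cases}$$
For active $g$, assume $c_g\ne0$ and put $\kappa_g=c_g$. For idle $g$, choose any $\kappa_g>0$ with $\kappa_g\ge100|c_g|$. Let $P_A$ be the projection onto the span of the active $a_g$.

**Theorem 4.** *For every $0<\varepsilon<1$, and either direction of monotonicity, there is an instance satisfying Condition 1 on which every exact run of Algorithm 1 has*
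$$T=16\sum_{g=1}^L\kappa_g^2,\qquad V\le\|P_Ax\|_2^2+T,$$
*while*
$$(1-\varepsilon)\sum_{g\text{ idle}}(a_g^Tx)^2\le\mathrm{OPT}\le\operatorname{tr}M\le\|x\|_2^2+T.$$

**Remark 2.** *(i) The proofs of Theorems 1 and 3 use only that the feasible sets are nested. They apply to cardinality constraints as well.*

*(ii) In Theorem 2 the matrix may be taken positive definite with distinct eigenvalues. Indeed, limits of exact runs for matrices tending to $M$ are exact runs for $M$. The vectors selected in our construction are linearly independent, so $T$ and $V$ pass to the limit.*

## 4. Examples

**Example 1.** Let $\theta_1=(0.8,0.6,0,0)^T$, $\theta_2=(0,0,0.8,0.6)^T$, $s_1=s_2=1.4$ and
$$M=\Theta\begin{pmatrix}1&1/2\\1/2&1\end{pmatrix}\Theta^T .$$
Then $\mathrm{OPT}=2$, and (2.1) recovers the loading space. The only feasible vectors in that space are $\pm\theta_1$ and $\pm\theta_2$, each with value 1. The vector $(0.9,0.43,0.07,0)^T$ lies in $\{\|\theta\|_2\le1,\|\theta\|_1\le1.4\}$ and has value above $1.01$. All extreme points of this set lie in $\mathcal S(1.4)$, so by convexity the first maximum exceeds 1. Hence $\widehat\theta_1$ is outside the loading space and $V<\mathrm{OPT}$.

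The next two examples need two preparations.

*Sign vectors.* Let $\bar a_1,\dots,\bar a_L$ be rational vectors with $\|\bar a_g\|_1\le1$. Draw a uniform sign vector $\xi$ and then conditionally independent signs with means $\bar a_g^T\xi$. All probabilities are rational, so these signs can be defined on $q$ equally likely points. Their values, divided by $\sqrt q$, give vectors $a_g\in\{\pm q^{-1/2}\}^q$ with $a_g^Ta_h=\bar a_g^T\bar a_h$ for $g\ne h$. For $x$ in their span, we may therefore compute as if $a_g$ were $\bar a_g$ plus a private orthogonal component of length $(1-\|\bar a_g\|_2^2)^{1/2}$.

*Quarter turns.* Let $z\neq0$ lie in a coordinate plane, and let $z^\perp$ be its rotation by a right angle in that plane. For
$$\bar a=(z\sin\alpha-z^\perp\cos\alpha)/(\sqrt2\|z\|_2)$$
we have $\|\bar a\|_1\le1$, $\bar a^Tz=\|z\|_2\sin\alpha/\sqrt2$, and
$$z-(\bar a^Tz)\bar a=(1-\tfrac12\sin^2\alpha)z+\tfrac12\sin\alpha\cos\alpha\,z^\perp .$$
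For a large integer $K$, choose $\alpha\sim\pi/K$ so that this step turns $z$ by exactly $\pi/(2K)$. It multiplies $\|z\|_2^2$ by $1-\frac34\sin^2\alpha$. Thus $K$ steps make a quarter turn, and after $2K$ quarter turns a unit vector still has length at least $2\beta$, for an absolute constant $\beta>0$.

Below, the active vectors are those of such turns in the span of orthonormal vectors $e_0,e_1,\dots$, and $z_g$ is the component of $x_g$ in this span. The private component of an active $a_g$ is orthogonal to $x_{g-1}$. Hence $c_g=\bar a_g^Tz_{g-1}$, and $z_g$ follows the turns. In both examples $|c_g|=O(1/K)$ at every stage, and $c_g\ne0$ at active stages. These properties survive replacing the active $\bar a_g$ by nearby rational vectors in the same planes. So Theorem 4 applies with all $|\kappa_g|=O(1/K)$ and $\varepsilon=1/L$.

**Example 2.** Use $K$ active stages to turn $e_0$ into the direction $e_1$. Follow them by one idle stage with $\bar a_L=e_0$, and let $x=a_L$. Then $L=K+1$ and $c_L=e_0^Tz_K=0$ before the rational perturbation. Theorem 4 gives
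$$T=O(1/L),\qquad 1-1/L\le\mathrm{OPT}\le\operatorname{tr}M\le1+O(1/L).$$

**Example 3.** Let $e_0,\dots,e_K,f_1,\dots,f_K$ be orthonormal. Use $2K^2$ active stages to turn $e_0$ successively into the directions $e_1,\dots,e_K,-e_1,\dots,-e_K$. The idle vectors $b_0,b_j^\pm$ are obtained from the mutually orthogonal vectors
$$\bar b_0=e_0,\qquad \bar b_j^\pm=(f_j\mp e_j)/2,\quad j=1,\dots,K.$$
Let $x=b_0+\beta\sum_j(b_j^++b_j^-)$. Then $z_0=e_0$, and
$$b_0^Tx_g=e_0^Tz_g,\qquad (b_j^\pm)^Tx_g=\beta\mp e_j^Tz_g/2 .$$

Insert the idle stage $b_0$ after the first quarter turn. During the turn towards $\pm e_j$, the number $\pm e_j^Tz_g$ goes from 0 to at least $2\beta$ in steps of size $O(1/K)$. Insert the idle stage $b_j^\pm$ when this number is within $O(1/K)$ of $2\beta$.

Now $L=2K^2+2K+1$ and $T=O(1)$. Since $x-e_0$ is orthogonal to every active vector, $\|P_Ax\|_2\le1$, and so $V=O(1)$. On the other hand,
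$$\sum_{g\text{ idle}}(a_g^Tx)^2=\|x\|_2^2=1+2K\beta^2\asymp\sqrt L.$$

Theorem 2 follows from Examples 2 and 3 by taking the largest admissible $K$ and dividing $M$ by its trace. Bounded values of $L$ are absorbed into $C$.

## 5. Conclusions and discussions

Projection deflation approximates the joint sparse estimator within a constant factor when all factors share one sparse index. Letting the index vary removes this guarantee. With $L$ sorted indices the loading space can lose a factor of exact order $\sqrt L$, whichever end of the list is extracted first. Projecting out the span of all earlier vectors reduces the loss to at most the order $(\log L)^2$.

The examples are worst cases of very large dimension, and in them the joint solution captures almost all, rather than all, of the trace. We have proved sharpness in $L$ only. The sharp dependence on $r$, and the sharpness of Theorem 3, remain open.

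## Supplementary Materials

### S1. Proofs of Theorems 1 and 3

Write $M=XX^T$. For Algorithm 1, put $R_1=X$, $R_{i+1}=(I-\widehat\theta_i\widehat\theta_i^T)R_i$ and $\eta_i=\|R_i^T\widehat\theta_i\|_2$. Then $M_i=R_iR_i^T$, $\eta_i^2=\|R_i\|_F^2-\|R_{i+1}\|_F^2$ and $T=\sum_i\eta_i^2$. Condition 2 says that
$$\|R_t^T\theta\|_2\le\eta_t/\sqrt\gamma\qquad\text{for }\theta\in\mathcal S(s_t).\tag{S1}$$
Let $U=(u_1,\dots,u_r)$ attain (2.1).

**Lemma 1.** *Let $a\le b$ and $t\in\{a,b\}$ with $t\le r$. If $s_i\le s_t$ for $a\le i<b$, then*
$$\|R_a-R_b\|_F^2\le\gamma^{-1}\sum_{a\le i<b}(\eta_i^2+2\eta_i\eta_t).$$

*Proof.* Let $D=R_a-R_b=\sum_{a\le i<b}\widehat\theta_i\widehat\theta_i^TR_i$. By (S1), $|\langle D,R_t\rangle|\le\sum\eta_i\eta_t/\sqrt\gamma$. Now use
$$\|D\|_F^2=\sum\eta_i^2-2\langle D,R_b\rangle=2\langle D,R_a\rangle-\sum\eta_i^2.\qquad\square$$

**Proof of Theorem 1.** If $L=1$, let $t$ minimize $\eta_t$. By (S1) and Lemma 1,
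$$\sqrt{\mathrm{OPT}}\le\|U^TR_t\|_F+\|X-R_t\|_F\le(1+\sqrt3)\sqrt{T/\gamma},$$
and $(1+\sqrt3)^2<8$.

In general, we partition $\{1,\dots,r\}$ into at most $J$ consecutive intervals $G_j$, with points $t_j\in G_j$ such that
$$s_i\le s_{t_j}\ \ (i\in G_j),\qquad \sum_j|G_j|\eta_{t_j}^2\le3\sum_i\eta_i^2.\tag{S2}$$
If $J=L$, take the blocks of equal indices and let $t_j$ minimize $\eta$ on $G_j$. Otherwise, for nonincreasing indices, let $t_j$ minimize $\eta$ on $[2^{j-1},2^j)$ for $1\le j\le\log_2(r+1)$. Put $G_j=[t_j,t_{j+1})$, with the last interval ending at $r$. Then $|G_j|\le3\cdot2^{j-1}$, which gives (S2). For nondecreasing indices, count from the other end.

Let $U_j$ consist of the columns of $U$ indexed by $G_j$. By (S1) and (S2),
$$\sqrt{\mathrm{OPT}}\le\Big(3\sum_i\eta_i^2/\gamma\Big)^{1/2}+\Big(\sum_j\|U_j^T(X-R_{t_j})\|_F^2\Big)^{1/2}.\tag{S3}$$
Cut the path $X,R_{t_1},R_{t_2},\dots$ at the boundaries of the intervals. This gives at most $2J$ pieces to which Lemma 1 applies. Since $2\eta_i\eta_t\le\eta_i^2+\eta_t^2$, their squared lengths sum to at most $5T/\gamma$. So the path has length at most $\sqrt{10JT/\gamma}$.

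For any matrices $Z_a,\dots,Z_b$, the inequalities of Minkowski and Bessel give
$$\Big(\sum_{j=a}^b\|U_j^TZ_j\|_F^2\Big)^{1/2}\le\|Z_a\|_F+\sum_{j=a}^{b-1}\|Z_{j+1}-Z_j\|_F.\tag{S4}$$
Taking $Z_j=X-R_{t_j}$ yields $\sqrt{\mathrm{OPT}}\le(\sqrt3+\sqrt{10J})\sqrt{T/\gamma}$. This proves the bound on $T$.

For the bound on $V$ we may assume $V>0$. Take $Z_j=P_rR_{t_j}$, so that $X-R_{t_j}=P_rX-Z_j$. Since $P_r$ commutes with each $I-\widehat\theta_i\widehat\theta_i^T$, we have $\|Z_j\|_F\le\sqrt V$. Split the sequence $Z_j$ greedily into maximal consecutive groups, each with path length at most $\sqrt V$. Because $T\le V$, there are at most $1+\sqrt{10J/\gamma}$ groups. On each group the right side of (S4) is at most $2\sqrt V$. Hence (S3) gives
$$\sqrt{\mathrm{OPT}}\le\Big\{\sqrt3+1+2(1+\sqrt{10})^{1/2}\Big\}J^{1/4}\sqrt{V/\gamma}.$$
The square of the constant is below 47. $\square$

**Proof of Theorem 3.** Now put $R_i=(I-P_{i-1})X$ and define $\eta_i$ as before. Then $\eta_i\le\|(P_i-P_{i-1})X\|_F$, so $\sum\eta_i^2\le V$. Statements (S1)–(S3) still hold.

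We have $X-R_{t_j}=P_{t_j-1}X=D_1+\dots+D_j$, where the increments $D_j$ are mutually orthogonal and $\sum\|D_j\|_F^2\le V$. By binary expansion, $\{1,\dots,j\}$ is a disjoint union of dyadic intervals, at most one of each length. For a fixed length, Bessel's inequality bounds the contribution to the last term of (S3) by
$$\Big(\sum_I\Big\|\sum_{j\in I}D_j\Big\|_F^2\Big)^{1/2}\le\sqrt V,$$
where $I$ ranges over the dyadic intervals of that length. There are at most $1+\log_2J$ lengths. $\square$

### S2. Proof of Theorem 4

Repeating all coordinates equally often and rescaling preserves inner products. So we may assume
$$\|x\|_2/\sqrt{q-1}\le\min_g|\kappa_g|/100.\tag{S5}$$
Fix an odd prime $Q>2^q$ with $LQ^{-1/2}\le\varepsilon$. The last parameter $n$ is a large power of two. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $n\to\infty$ with everything else fixed.

#### S2.1 Construction

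*Cells.* Let $\pi$ range over the $q\times q$ signed permutation matrices. Let $\sigma_g(\pi)$ be the sign of the first coordinate of $\pi a_g$, and put $\nu_g(\pi)=\sigma_g(\pi)\pi a_g$. A *$g$-cell* is a level set of $\nu_g$, and has $2\,q!$ elements.

On the cell with value $\nu$, the matrix $\sigma_g(\pi)\pi$ runs twice through a coset of the stabilizer of $a_g$. That stabilizer is conjugate, by a diagonal sign matrix, to the group of permutation matrices. Thus, for $y\in\mathbb R^q$ and $c=a_g^Ty$, with averages taken over the cell,
$$\begin{gathered}\nu^T\pi y=\sigma_g(\pi)c,\qquad \operatorname{ave}\sigma_g(\pi)\pi y=c\nu,\\ \operatorname{ave}\pi yy^T\pi^T=c^2\nu\nu^T+\frac{\|y\|_2^2-c^2}{q-1}(I-\nu\nu^T).\end{gathered}\tag{S6}$$

*Keys.* Number the sign vectors by distinct elements of $\mathbb F_Q$, and let $\iota_g(\pi)$ be the number of $\nu_g(\pi)$. For $t\in\mathbb F_Q^L$, put $\psi_g(\pi,t)=(t_g,\,t_g^2+\iota_g(\pi))$. The key of stage $h$ is a tuple $k_h=(k_{hg})_{g\ne h}$ with entries in $\mathbb F_Q^2$. Define
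$$\mathcal B=\Big\{(\pi,t,k_1,\dots,k_L):\ \sum_{h\ne g}k_{hg}=\psi_g(\pi,t)\text{ for all }g\Big\}.$$
Fix all keys except $k_g$. The $g$-th equation then fixes $t_g$ and the $g$-cell of $\pi$, and the other equations determine $k_g$ from $(\pi,t)$. So each nonempty fiber has $H=2\,q!\,Q^{L-1}$ points, and on it $\pi$ is uniform on one $g$-cell.

*Frames.* Put $d_g=n^{6^g}$ for increasing indices, or $d_g=n^{6^{L+1-g}}$ for decreasing ones. Call $h$ *finer* than $g$ if $d_h<d_g$, and *coarser* if $d_h>d_g$. Put
$$m_g=d_g^4,\qquad w_g=Hm_g,\qquad \lambda_g=\sqrt{w_g/d_g},\qquad \mu_g=d_g^{-1/2}\log n .$$

**Lemma 2.** *For large $n$ there are $m_g\times d_g$ sign matrices $Z_g(k)$, one for each $g$ and each value $k$ of its key, with $Z_g(k)^TZ_g(k)=m_gI$. Their normalized rows $\zeta_g(k,l)$ satisfy*
$$|\zeta_g(k,l)^T\zeta_g(k',l')|\le\mu_g\quad\text{for }(k,l)\ne(k',l'),\tag{S7}$$
$$\Big\|\sum_lf_l\zeta_g(k,l)\Big\|_2\le2\mu_g\|f\|_1+d_g^{1/2}\|f\|_2\quad\text{for all }f.\tag{S8}$$

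*Proof.* Write $d=d_g$. Form each $Z$ by stacking $d^3$ Hadamard matrices with independent random column signs. For a fixed unit vector $v$, Hoeffding's inequality shows that an entry of $Zv$ exceeds $\log n$ in modulus with probability at most $\beta_n=2e^{-(\log n)^2/2}$. Rows in one block are orthogonal, and different blocks are independent. A union bound gives (S7).

For fixed $v$, the probability that at least $d$ blocks contain such an entry is at most $(d^4\beta_n)^d$. Take a union bound over a $d^{-1/2}$-net of the sphere of size at most $(3\sqrt d)^d$. Then, for every unit $v$, the entries of $Zv$ outside at most $d$ blocks are bounded by $2\log n$. Each block of $Zv$ has squared norm $d$. So $|f^TZv|\le2\|f\|_1\log n+d\|f\|_2$, which is (S8). $\square$

*The core.* Let $\Omega=\mathcal B\times\prod_g\{1,\dots,m_g\}$ and $N=|\Omega|$. For $y\in\mathbb R^q$, let $Y_y$ be the matrix whose row $\omega=(\pi,t,k,l)$ is
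$$\zeta_1(k_1,l_1)\otimes\dots\otimes\zeta_L(k_L,l_L)\otimes\pi y .$$
It is linear in $y$, and $\|Y_y\|_F^2=N\|y\|_2^2$.

A *$g$-line* $\ell$ is a nonempty subset of $\Omega$ obtained by fixing $(k_h,l_h)$ for all $h\ne g$. It has $w_g$ points. Both $\zeta_\ell=\bigotimes_{h\ne g}\zeta_h(k_h,l_h)$ and $\nu_\ell=\nu_g(\pi)$ are constant on it.

Let $\mathcal A_g$ be the set of pairs $\alpha=(\ell,j)$ with $\ell$ a $g$-line and $1\le j\le d_g$. Thus $|\mathcal A_g|=N/\lambda_g^2$. Define
$$\phi_\alpha(\omega)=w_g^{-1/2}\,1\{\omega\in\ell\}\,\sigma_g(\pi)Z_g(k_g)_{l_g,j},\qquad v_\alpha=\zeta_\ell\otimes e_j\otimes\nu_\ell,$$
where $e_j$ occupies the $g$-th tensor slot. The $\phi_\alpha$, $\alpha\in\mathcal A_g$, are orthonormal. Summing first over $l_g$ and then using (S6) gives
$$Y_y^T\phi_\alpha=\lambda_g(a_g^Ty)v_\alpha,\qquad Y_{a_g}=\lambda_g\sum_{\alpha\in\mathcal A_g}\phi_\alpha v_\alpha^T.\tag{S9}$$
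In the same way, the submatrix of rows in $\ell$ satisfies
$$\|Y_y|_\ell\|_{op}\le\lambda_g\max\{|a_g^Ty|,\ \|y\|_2/\sqrt{q-1}\}.\tag{S10}$$

*The instance.* Give each $\alpha\in\mathcal A_g$ a private set of new coordinates, of size $15w_g$ if $g$ is active and $16w_g$ if $g$ is idle. Let $\chi_\alpha$ be its indicator divided by $\sqrt{w_g}$. Vectors and matrices are extended by zeros to new coordinates. Put
$$\theta_\alpha=\begin{cases}(\phi_\alpha+\chi_\alpha)/4,&g\text{ active},\\ \chi_\alpha/4,&g\text{ idle},\end{cases}\qquad F_g=\kappa_g\lambda_g\sum_{\alpha\in\mathcal A_g}\chi_\alpha v_\alpha^T,$$
$$X=Y_x+\sum_gF_g,\qquad M=XX^T/N.$$
Further zero rows of $X$ are added in S2.4. Stage $g$ consists of $|\mathcal A_g|$ steps with budget $s=4\sqrt{w_g}$, so Condition 1 holds. The $\theta_\alpha$ of this stage are orthonormal, and each has $s^2$ nonzero entries, all equal to $\pm1/s$.

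#### S2.2 Bounds at a single budget

**Lemma 3.** *Fix $g$ and put $s=4\sqrt{w_g}$. Uniformly over $I\subset\mathcal A_g$ and over $f$ with $\|f\|_2\le1$ and $\|f\|_1\le2s$:*

*(a) $\|Y_{x_g}^Tf\|_2\le\lambda_g\{|\kappa_g|/100+o(1)\}$;*

*(b) $\|\sum_{\alpha\in I}(\theta_\alpha^Tf)v_\alpha\|_2^2\le\sum_{\alpha\in I}(\theta_\alpha^Tf)^2+o(1)$;*

*(c) $\|F_h^Tf\|_2=o(\lambda_g)$ for $h\ne g$.*

*Proof.* A *thread* is a subset of $\Omega$ on which only $l_g$ varies. A *slab* is obtained by fixing $(k_h,l_h)$ for all $h$ coarser than $g$. Threads partition $g$-lines, and $g$-lines partition slabs. For large $n$, the number of threads in a slab is at most
$$|\mathcal B|\prod_{h\text{ finer}}m_h\le|\mathcal B|d_g^{4/5}\le d_g .$$

Let $\rho_\ell$ be the sum, over the threads $\tau\subset\ell$, of $\|\sum_{\omega\in\tau}f_\omega\zeta_g(k_g,l_g)\|_2$. By (S8) and the Cauchy–Schwarz inequality,
$$\sum_{\text{slabs }S}\Big(\sum_{\ell\subset S}\rho_\ell\Big)^2\le8\mu_g^2\|f\|_1^2+2d_g^2\|f\|_2^2,\qquad \sum_\ell\rho_\ell\le\|f\|_1.\tag{S11}$$
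Since $\lambda_g^2=Hd_g^3$, these bounds are $O(\lambda_g^2\log^2n)$ and $O(\lambda_g d_g^{1/2})$, respectively. By (S7), distinct lines have $|\zeta_\ell^T\zeta_{\ell'}|\le n^{-3}\log n$, and lines in different slabs have $|\zeta_\ell^T\zeta_{\ell'}|\le d_g^{-3}\log n$. Therefore
$$\sum_{\ell\ne\ell'}|\zeta_\ell^T\zeta_{\ell'}|\,\rho_\ell\rho_{\ell'}=o(\lambda_g^2).\tag{S12}$$

(a) The contribution of $\ell$ to $Y_y^Tf$ is $\zeta_\ell$ tensored with a vector of norm at most $\|y\|_2\rho_\ell$. Take $y=x_g$ and expand the squared norm. The cross terms are bounded by (S12). The diagonal terms sum to at most $(\lambda_g\kappa_g/100)^2$, by (S10), (S5), $\|x_g\|_2\le\|x\|_2$ and $|a_g^Tx_g|\le|\kappa_g|/100$.

(b) The $v_\alpha$ of one line are orthonormal. By (S9) and the preceding observation with $y=a_g$, the vector $(\phi_{\ell,j}^Tf)_j$ has norm at most $\rho_\ell/\lambda_g$. Put $\rho'_\ell=\sum_j|\chi_{\ell,j}^Tf|$, so that $\sum_\ell\rho'_\ell\le8$. The contribution of $\ell$ in (b) is $\zeta_\ell$ tensored with a vector of norm at most $\rho_\ell/\lambda_g+\rho'_\ell$. Replacing $\rho_\ell$ by $\rho_\ell+\lambda_g\rho'_\ell$ preserves the two orders of magnitude after (S11), and hence (S12). This proves (b).

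(c) If $h$ is coarser, the rows of $F_h$ have norm at most $|\kappa_h|d_h^{-1/2}$. So $\|F_h^Tf\|_2=O(\lambda_g\sqrt{d_g/d_h})$.

If $h$ is finer, write $F_h^Tf=\kappa_h\lambda_h\sum_{\beta\in\mathcal A_h}\tilde f_\beta v_\beta$, where $\|\tilde f\|_1\le2s/\sqrt{w_h}$ and $\|\tilde f\|_2\le4$. Each $v_\beta$ contains the factor $\zeta_g(k_g,l_g)$ and all the coarser factors. So $\mathcal A_h$ also splits into threads and slabs, with at most $d_g$ threads in each slab. The argument for (S11) within slabs, and (S7) across slabs, give
$$\Big\|\sum_\beta\tilde f_\beta v_\beta\Big\|_2^2\le(8\mu_g^2+d_g^{-3}\log n)\|\tilde f\|_1^2+32d_g^2 .$$
After multiplication by $\lambda_h^2$ this is $O(\lambda_g^2d_h^{-1}\log^2n+d_g^{5/2})=o(\lambda_g^2)$. $\square$

#### S2.3 The exact runs

Fix $g$ and $s=4\sqrt{w_g}$. For $I\subset\mathcal A_g$, define
$$R_I=\sum_{\alpha\in I}\theta_\alpha v_\alpha^T+\frac{1}{4\kappa_g\lambda_g}\Big(Y_{x_g}+\sum_{h>g}F_h\Big).$$
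By (S9), $R_I^T\theta_\alpha=v_\alpha$ for $\alpha\in I$.

**Lemma 4.** *For large $n$ and nonempty $I$, the maximizers of $\|R_I^Tf\|_2$ over $\mathcal S(s)$ are exactly $\pm\theta_\alpha$, $\alpha\in I$.*

*Proof.* Lemma 3 and homogeneity give
$$\|R_I^T\Delta\|_2^2\le\sum_{\beta\in I}(\theta_\beta^T\Delta)^2+\tfrac1{100}\|\Delta\|_2^2\qquad\text{if }\|\Delta\|_1\le2s\|\Delta\|_2.\tag{S13}$$

Next let $\alpha=(\ell,j)\in I$. We claim that $R_Iv_\alpha$ equals $\theta_\alpha$ on the support of $\theta_\alpha$, and has entries of modulus at most $1/(50s)$ elsewhere. There are four kinds of nonzero rows.

- On $\ell$, the first sum contributes $\theta_\alpha$. By (S6), the second term contributes $\pm a_g^Tx_g/(\kappa_gs)$. This is zero for active $g$, and at most $1/(100s)$ in modulus for idle $g$.
- On another $g$-line, both contributions are $o(1/s)$ by (S7). Only the index with the same $j$ enters the first sum.
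- On the private set of $\beta\in I$, the entries are $v_\beta^Tv_\alpha/s$. This is $1/s$ if $\beta=\alpha$ and $o(1/s)$ otherwise.
- On the private set of $\beta\in\mathcal A_h$ with $h>g$, we have $|v_\beta^Tv_\alpha|\le d_g^{-1/2}$. The entries are therefore $O(d_h^{-1/2}/s)$.

This proves the claim.

Now take $f\in\mathcal S(s)$ and put $b_\beta=\theta_\beta^Tf$. Let $\alpha$ maximize $|b_\beta|$ over $I$. Changing the sign of $f$ if necessary, assume $b=b_\alpha\ge0$. Put $\Delta=f-b\theta_\alpha$ and $D^2=\|\Delta\|_2^2=1-b^2$.

On the support of $\theta_\alpha$, the $L_1$ norm of $f$ is at least $sb$. So its $L_1$ norm elsewhere is at most $s(1-b)\le sD^2$. It follows that
$$\|\Delta\|_1\le sD+sD^2\le2sD,\qquad |\Delta^TR_Iv_\alpha|\le D^2/50 .$$

For $\beta\ne\alpha$, split $b_\beta=\theta_\beta^T\Delta$ into a private part and a core part. The moduli of the private parts sum to at most $1-b$. The squares of the core parts sum to at most $D^2/16$. Since $|b_\beta|\le b$ on $I$ and $\sum_{\beta\ne\alpha}b_\beta^2\le D^2$,
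$$\sum_{\beta\in I\setminus\{\alpha\}}b_\beta^2\le b(1-b)+D^2/4\le\tfrac34D^2 .$$
Combining these bounds with (S13),
$$\|R_I^Tf\|_2^2=b^2+2b\,\Delta^TR_Iv_\alpha+\|R_I^T\Delta\|_2^2\le b^2+\big(\tfrac1{25}+\tfrac34+\tfrac1{100}\big)D^2=1-D^2/5 .$$
The value 1 is attained exactly when $D=0$. $\square$

Suppose that the residual at the start of stage $g$ is $Y_{x_{g-1}}+\sum_{h\ge g}F_h$, as it is for $g=1$. By (S9) it equals $4\kappa_g\lambda_gR_{\mathcal A_g}$. By Lemma 4, each step selects some $\pm\theta_\alpha$ with $\alpha\in I$, and deflation deletes $\alpha$ from $I$. The stage therefore ends with residual $Y_{x_g}+\sum_{h>g}F_h$. By induction this describes every exact run.

Stage $g$ has $N/\lambda_g^2$ steps, each removing trace $16\kappa_g^2\lambda_g^2/N$. Hence $T=16\sum\kappa_g^2$.

The matrices $Y_x,F_1,\dots,F_L$ occupy disjoint rows, and $\|F_g\|_F^2\le16N\kappa_g^2$. So $\operatorname{tr}M\le\|x\|_2^2+T$. Finally, (S9) shows that the columns of $Y_{x-P_Ax}$ are orthogonal to every selected vector. Thus
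$$V\le N^{-1}\Big\|Y_{P_Ax}+\sum_gF_g\Big\|_F^2\le\|P_Ax\|_2^2+T.$$

#### S2.4 The joint optimum

Let $\Phi_g$ have columns $\phi_\alpha$, $\alpha\in\mathcal A_g$. For idle $g$ these columns capture the required value, but columns from different stages must still be made orthogonal within their budgets.

**Lemma 5.** *For distinct idle stages $g$ and $h$, $\|\Phi_h^T\Phi_g\|_{op}\le Q^{-1/2}$.*

*Proof.* Let $\mathcal F_g$ be the space of functions on $\mathcal B$ that equal $\sigma_g(\pi)$ times a function of the keys other than $k_g$. We first show that
$$|\langle A,B\rangle|\le Q^{-1/2}\|A\|_2\|B\|_2\qquad(A\in\mathcal F_g,\ B\in\mathcal F_h).\tag{S14}$$

By the Cauchy–Schwarz inequality, we may fix all keys other than $k_g$ and $k_h$, and use the uniform distribution on the resulting slice. Put $k_g'=(k_{gi})_{i\ne g,h}$, and define $k'_h$ likewise. Then $(\pi,t,k_g')$ is uniform. Up to additive constants,
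$$k_{hg}=\psi_g,\qquad k_{gh}=\psi_h,\qquad k'_g+k'_h=\psi':=(\psi_i)_{i\ne g,h}.$$
Expand in additive characters $\xi$:
$$A=\sigma_g\sum_\xi A_\xi(\nu_g,t_g)\xi(k_h'),\qquad B=\sigma_h\sum_\xi B_\xi(\nu_h,t_h)\xi(k_g').$$
Averaging over $k_g'$ gives
$$|E(AB)|\le\sum_\xi|E\{\sigma_g\sigma_hA_\xi B_\xi\,\xi(\psi')\}|.$$

Since $a_g\perp a_h$, the two vectors agree in exactly half of their coordinates. So some signed permutation fixes $a_g$ and negates $a_h$. Multiplying $\pi$ by it on the right preserves $\nu_g,\nu_h,\sigma_g$ and reverses $\sigma_h$. Hence the trivial character contributes zero.

For any other character, the average of $\xi(\psi')$ over $(t_i)_{i\ne g,h}$ contains a vanishing linear character sum or a normalized quadratic Gauss sum. Its modulus is thus at most $Q^{-1/2}$. The Cauchy–Schwarz inequality and Parseval's identity give (S14).

To pass to $\Omega$, fix the $l_i$ with $i\ne g,h$, again by Cauchy–Schwarz. Vectors in the ranges of $\Phi_g$ and $\Phi_h$ then have the forms
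$$m_g^{-1/2}\sum_jA_{j,l_h}Z_g(k_g)_{l_g,j},\qquad m_h^{-1/2}\sum_{j'}B_{j',l_g}Z_h(k_h)_{l_h,j'},$$
with $A_{j,l_h}\in\mathcal F_g$ and $B_{j',l_g}\in\mathcal F_h$. Their squared norms are $\sum\|A_{j,l_h}\|_2^2$ and $\sum\|B_{j',l_g}\|_2^2$. Their inner product is $\sum_{j,j'}\langle A'_{jj'},B'_{jj'}\rangle$, where
$$A'_{jj'}=m_h^{-1/2}\sum_{l_h}A_{j,l_h}Z_h(k_h)_{l_h,j'}\in\mathcal F_g$$
and $B'_{jj'}\in\mathcal F_h$ is defined symmetrically. Bessel's inequality gives $\sum\|A'_{jj'}\|_2^2\le\sum\|A_{j,l_h}\|_2^2$, and likewise for $B'$. The lemma follows from (S14). $\square$

For each idle $g$, start with $U_g=\sqrt{1-\varepsilon}\,\Phi_g$. For each idle pair with $h$ finer than $g$, add $|\mathcal A_h|$ new coordinates. On them, let $U_h$ equal $Q^{-1/4}I$ and let $U_g$ equal $-(1-\varepsilon)Q^{1/4}\Phi_h^T\Phi_g$. Then $U_h^TU_g=0$, and Lemma 5 gives
$$C_g:=U_g^TU_g\preceq(1-\varepsilon+LQ^{-1/2})I\preceq I .$$
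Append $(I-C_g)^{1/2}$ to $U_g$ on further new coordinates. The columns of all the $U_g$ are now orthonormal.

A column of $U_g$ has the following contributions to its $L_1$ norm, to be compared with the budget $s=4\sqrt{w_g}$.

- The core contributes at most $s/4$, and the identity blocks at most $L$.
- Each row of $\Phi_h$ has $d_h$ nonzero entries of modulus $w_h^{-1/2}$. So $\|\Phi_h^T\phi_\alpha\|_1\le\sqrt{w_g}\,d_h/\sqrt{w_h}=o(s)$.
- An $h$-line with $h$ finer than $g$ lies in one slab of stage $g$. So $C_g$ is block diagonal, with blocks of size at most $d_g^2$. A column of $(I-C_g)^{1/2}$ therefore contributes at most $d_g=o(s)$.

Thus the columns are feasible for large $n$. Assign new coordinate vectors to the steps of the active stages. This completes a feasible point of (2.1). Since $X$ vanishes on all coordinates added in this subsection, (S9) gives
$$\mathrm{OPT}\ge N^{-1}\sum_{g\text{ idle}}\|U_g^TX\|_F^2=(1-\varepsilon)\sum_{g\text{ idle}}(a_g^Tx)^2 .$$
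This completes the proof of Theorem 4. $\square$
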